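# LEARNING WITH AN IRREVOCABLE TEACHER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A probabilistic teacher attaches a random label to each unclassified observation on arrival and never revises it. We ask when the labelled sample, with its order ignored, can be close in total variation to a correctly classified sample from the Bayesian model.

Suppose that there are finitely many classes, that the conditional class probabilities are bounded away from zero, and that the observation densities have bounded ratios. Suppose also that the class probabilities (in supremum norm) and the density (in root Kullback–Leibler risk) can be estimated at a rate $n^{-\alpha}$ with $\alpha>1/4$. We construct a teacher whose distance tends to zero along a set of sample sizes of density one. Nothing else is required of the prior.

The exponent $1/4$ is sharp. Consider a uniform background mixed with a sufficiently rare signal whose density has smoothness $\beta$ in dimension $d$. Such a teacher exists for every prior if $\beta>d/2$. If $\beta<d/2$, there is a prior under which the distance tends to one for every teacher. The exceptional sample sizes cannot in general be removed when $\beta<2d/3$.

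The general teacher requires posterior sampling. In regular parametric problems it is enough to draw each label from the current efficient estimate, and the distance then tends to zero along all sample sizes.

# CHAPTER I

# INTRODUCTION

Many learning problems would be easy if every observation came with its class. When the classes are missing, one may supply a label for each observation as it arrives and pass the result to a supervised procedure. Agrawala [1] proposed drawing the label from its conditional distribution given the new observation and the earlier labelled ones. He argued that the labels are then distributed as the true classes are given the data, so that the scheme reproduces the unsupervised Bayes solution on the average.

The difficulty is that later observations carry information about earlier classes, while earlier labels cannot be changed. This work studies whether any teacher can overcome that difficulty. Supervised Bayesian learning ignores the order of the sample, so a teacher may try to offset its early errors by the way it labels later observations.

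Chapter II shows that this succeeds above a critical rate of estimation and can fail completely below it. Chapter III gives a much simpler teacher for regular parametric problems. Chapter IV lists questions that remain open.

## I.1. Problem Formulation

An unknown parameter $x$ has prior $\Pi$. Given $x$, the pairs $(z_k,H_k)$ are independent with density $f_x(z)g_x(h\mid z)$. The class $H_k$ takes finitely many values, and only $z_k$ is observed. All spaces are standard Borel. The predictive density of $z_{k+1}$ is written $f(\cdot\mid z_1,\dots,z_k)$.

We use three terms throughout.

1. A *rule* is a conditional distribution $g(h\mid z)$. Differences of rules are measured by $\|u\|=\operatorname{ess\,sup}_z\sum_h|u(h\mid z)|$.
2. A *teacher* produces each label $\ell_k$ from $z_1,\dots,z_k$ and private randomness. It knows the model and the prior.
3. A *record* is an unordered collection of pairs, with multiplicities.

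The true record is $Y_n=\{(z_k,H_k):k\le n\}$ and the labelled record is $L_n=\{(z_k,\ell_k):k\le n\}$. Put

$$\delta_n=\mathrm{TV}\big(\text{law of }L_n,\ \text{law of }Y_n\big),\tag{1.1}$$

where both laws are averaged over the prior.

**Problem E.** Find a teacher for which $\delta_n$ becomes small.

The order has to be ignored. Every teacher makes $\ell_1$ independent of $z_2$ given $z_1$. Unless $H_1$ has the same property, the laws of the ordered sequences stay a fixed distance apart.

## I.2. The Relation of Problem E to Bayesian Learning

Given the observations, let $Y_n'$ be an independent draw from the conditional law of $Y_n$. This is the Bayesian imputation [2] available to someone who labels after seeing all the data.

**Proposition 1.** *The laws of $(x,Y_n,L_n)$ and $(x,Y_n,Y_n')$ are at distance $\delta_n$.*

*Proof.* Let $Z$ be the unordered observations. Given $Z$, the order of arrival is uniform and independent of $(x,Y_n)$. Hence $L_n$, like $Y_n'$, is independent of $(x,Y_n)$ given $Z$. Each record determines $Z$. The stated distance and $\delta_n$ therefore both equal the mean distance between the laws of $L_n$ and $Y_n$ given $Z$. ∎

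For $Y_n'$ two identities hold exactly. Its supervised posterior, averaged given $Z$, is the unsupervised posterior. Also, for every square integrable statistic $T$,

$$E\{T(Y_n')-T(Y_n)\}^2=2E\operatorname{Var}\{T(Y_n)\mid Z\}.$$

These are the correct forms of the averaging identity and the factor two sought in [1]. By Proposition 1, a solution of Problem E can be coupled to this ideal record with failure probability $\delta_n$. The one coupling serves all order-invariant supervised procedures.

## I.3. Earlier Labelling Schemes

Cooper [3] and Silverman [4] re-examined the asymptotic behaviour of Agrawala's teacher. That teacher does not solve Problem E in general. The following example is of a kind familiar from models of confirmatory bias [5].

Let $x=\pm1$ be equally likely. Given $x$, let $z$ and $H$ be independent signs, equal to $x$ with probabilities $0.6$ and $0.9$. The teacher's log odds move by $z\log1.5+\ell\log9$. If $x=1$ and the log odds are very negative, the mean step is close to $0.2\log1.5-0.8\log9<0$. By Azuma's inequality they tend to $-\infty$ with positive probability. The posterior then converges to the wrong value. Most observations are $+1$ and most labels are $-1$, an event of vanishing probability for a true record.

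Sequential imputation [6] corrects the scheme by running many teachers and weighting them afterwards. Its particle versions discard and replace whole label histories, and their degeneracy is discussed in [7]. Neither commits to one sequence of labels. Freirich, Michaeli and Meir [8] study causal outputs with a prescribed law, but they prescribe the law of the ordered output alone, in a Gauss–Markov model. We have not found Problem E treated in the literature.

Our tools come from two other lines of work. Han and Niles-Weed [9] show that a shuffled collection of independent, differently distributed variables is nearly an independent sample. Lemma 1 below is a simple case of their theorem, and Lemma 2 extends it to distributions chosen adaptively.

Sample amplification [10, 11] hides artificial observations among real ones, and a one-observation form for finite alphabets appears in [12]. Lemma 3 is a version for predictive draws under an arbitrary prior. The telescoping of conditional informations used with it is an idea known from [13].

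## I.4. Summary

We seek irrevocable labels whose record has nearly the law of the true record. Such labels can stand in for a Bayesian imputation made with hindsight.

### References for Chapter I

1. A. K. Agrawala, "Learning with a probabilistic teacher," Tech. Rept. 611, Harvard University, 1970.
2. D. B. Rubin, *Multiple Imputation for Nonresponse in Surveys*, Wiley, 1987.
3. D. B. Cooper, "On some convergence properties of 'learning with a probabilistic teacher' algorithms," IEEE Trans. Inform. Theory 21, 1975.
4. B. W. Silverman, "Some asymptotic properties of the probabilistic teacher," IEEE Trans. Inform. Theory 26, 1980.
5. M. Rabin and J. L. Schrag, "First impressions matter: a model of confirmatory bias," Quart. J. Econ. 114, 1999.
6. A. Kong, J. S. Liu and W. H. Wong, "Sequential imputations and Bayesian missing data problems," J. Amer. Statist. Assoc. 89, 1994.
7. N. Chopin et al., "On particle learning," arXiv:1006.0554.
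8. D. Freirich, T. Michaeli and R. Meir, "Perceptual Kalman filters," arXiv:2306.02400.
9. Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341.
10. B. Axelrod, S. Garg, V. Sharan and G. Valiant, "Sample amplification: increasing dataset size even when learning is impossible," ICML, 2020.
11. B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant, "On the statistical complexity of sample amplification," arXiv:2201.04315.
12. V. Feldman, S. Kale, M. Majid and K. Talwar, "Data-dependent probability estimation via sample amplification," arXiv:2611.28399.
13. A. Montanari, "Estimating random variables from random sparse observations," European Trans. Telecommun. 19, 2008.

# CHAPTER II

# LEARNING WITH A COMPENSATING TEACHER

## II.1. A Class of Learning Problems

We assume that there are constants $\kappa>0$ and $B<\infty$ such that

**(A1)** $g_x(h\mid z)\ge\kappa$ for all $x,z,h$;

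**(A2)** $f_x(z)\le Bf_{x'}(z)$ for all $x,x',z$.

Two risks describe the difficulty of the problem. The first is

$$I_k=E\,\mathrm{KL}\big(f_x\,\|\,f(\cdot\mid z_1,\dots,z_k)\big).$$

It is the smallest Bayes risk of any density estimate under this loss. It is nonincreasing, because $I_{k-1}-I_k$ is the mutual information of $z_k$ and $z_{k+1}$ given $z_1,\dots,z_{k-1}$.

For the second, let $\hat g_k\ge\kappa$ be rules computed from $z_1,\dots,z_k$. Let $\sigma_k$ be nonincreasing, with $\sigma_0=2$ and $E\|\hat g_k-g_x\|\le\sigma_k$. Put

$$s_N=\frac1N\sum_{k<N}\sigma_k,\qquad D_N=1+NI_N,\qquad \lambda_N=s_N\sqrt{D_N}\,\log(4/s_N).$$

The last assumption is

**(A3)** $\lambda_N\to0$.

It holds if $\sigma_k+\sqrt{I_k}=O(k^{-\alpha})$ for some $\alpha>1/4$. Indeed we may take $\alpha<1/2$, and then $\lambda_N=O(N^{1/2-2\alpha}\log N)$.

## II.2. The Compensating Teacher

Time is divided into blocks $(N,2N]$, where $N$ is a power of two. The *baseline* rule in this block is $b_k=b=\hat g_N$. The first label uses $b_1=\hat g_0$. For a parameter value $y$ define

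$$\Delta_k(y)=\sum_{i\le k}(g_y-b_i),\qquad \Lambda(y)=\sum_{i\le2N}\|g_y-b_i\|.$$

For $k\le2N$ these functions of $y$ are known at time $N$, and $\|\Delta_k(y)\|\le\Lambda(y)$.

Let $a=\lceil N\lambda_N^{2/3}/\sqrt{D_N}\rceil$. Let $c$ be the least power of two not below $N\lambda_N^{1/3}/\sqrt{D_N}$. Since $Ns_N\ge2$, (A3) gives

$$\frac{Ns_N\log(4/s_N)}{a}\to0,\qquad\frac ac\to0,\qquad\frac{c\sqrt{D_N}}N\to0.\tag{2.1}$$

In the finitely many blocks where $4a\le c\le N/2$ fails, the teacher uses the baseline. In every other block it uses the baseline for $c$ steps, and then works in cycles of length $c$.

At the start $t$ of a cycle the teacher draws $y$ from $\Pi(\cdot\mid z_1,\dots,z_t)$, using fresh randomness. Call $y$ *admissible* if $\Lambda(y)\le\kappa a/2$. If $y$ is not admissible, the baseline is used throughout the cycle. Otherwise $\ell_k$ is drawn from $g_k(\cdot\mid z_k)$, where

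$$g_k=\begin{cases}b+\Delta_{t+a}(y)/a,&t<k\le t+a,\\ g_y,&t+a<k\le t+c-a,\\ b-\Delta_{t+c-a}(y)/a,&t+c-a<k\le t+c.\end{cases}\tag{2.2}$$

Each $g_k$ is a rule with $g_k\ge\kappa/2$. The first phase compensates for the whole past, and the third withdraws the compensation. By induction, $\sum_{k\le t}g_k=\sum_{k\le t}b_k$ at the ends of cycles. In the middle phase of an admissible cycle,

$$\frac1n\sum_{k\le n}g_k=g_y.\tag{2.3}$$

The average of all the rules used so far is then exactly the rule of a recent posterior draw.

## II.3. The Convergence of the Scheme

**Theorem 1.** *Under (A1), (A2) and (A3), the compensating teacher satisfies*

$$\frac1N\sum_{n\le N}\delta_n\to0.\tag{2.4}$$

*Equivalently, $\delta_n\to0$ along a set of integers of density one.*

The proof is in Appendix A. Condition (A3) compares two lengths of time. Compensation takes about $Ns_N$ steps. Once order is ignored, a posterior draw typically remains usable for about $N/\sqrt{D_N}$ steps. The first must be shorter than the second.

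## II.4. Examples

### II.4.1. Example E-1: Finitely Many Observation Values

**Corollary 1.** *If $z$ takes finitely many values and (A1), (A2) hold, then for every prior some teacher satisfies (2.4). Identifiability is not required.*

*Proof.* The joint law of $(f_x,g_x)$ can be represented as that of $(f,\Phi(f,U))$, with $U$ uniform and independent of $f$. Fix $U=u$. The observation sequence determines $f$, so the posterior means of $\Phi(f,u)$ converge to it in mean. We may therefore take $\sigma_k\to0$.

If $z$ takes $J$ values, Laplace's add-one estimate gives $I_k\le(J-1)/(k+1)$. Thus (A3) holds for each $u$. Let the teacher draw its own $U$ at the start and use the corresponding scheme. Convexity of total variation and dominated convergence give (2.4). ∎

This covers the example of Section I.3.

### II.4.2. Example E-2: A Signal of Unknown Shape

Let $z\in[0,1]^d$. With known probability $p\in(0,1)$ the class is $1$ and $z$ has an unknown density $x$. Otherwise the class is $0$ and $z$ is uniform. Thus

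$$f_x=1-p+px,\qquad g_x(1\mid z)=px(z)/f_x(z).$$

Let $\mathcal X_\beta$ consist of the densities with $1/2\le x\le2$ for which $x-1$ has Hölder norm of order $\beta$ at most one.

**Corollary 2.** *If $\beta>d/2$, then for every prior on $\mathcal X_\beta$ some teacher satisfies (2.4).*

*Proof.* Assumptions (A1) and (A2) hold. It is classical that $x$ can be estimated with mean square supremum error $O(\varepsilon_k^2)$, uniformly on $\mathcal X_\beta$, where $\varepsilon_k=(\log k/k)^{\beta/(2\beta+d)}$; see [14]. For instance, projection on piecewise polynomials over a grid of side $h$ has bias $O(h^\beta)$. By Bernstein's inequality its random error is $O(\sqrt{\log k/(kh^d)})$.

Clipping the estimate to $[1/2,2]$ gives $\sigma_k=O(\varepsilon_k)$. Normalizing it as well gives $I_k=O(\varepsilon_k^2)$. Finally, $\beta/(2\beta+d)>1/4$ exactly when $\beta>d/2$. ∎

## II.5. The Limits of Irrevocable Labelling

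**Theorem 2.** *There is $p_0>0$, depending only on $d$, such that the following hold in Example E-2 when $p\le p_0$.*

*(a) If $\beta<d/2$, there is a prior on $\mathcal X_\beta$ under which $\delta_n\to1$ for every teacher.*

*(b) If $\beta<2d/3$, there are a prior on $\mathcal X_\beta$ and a sequence $n_j\to\infty$ such that $\delta_{n_j}\to1$ for every teacher.*

*Both statements remain true if the teacher is told the sample size in advance.*

The proof is in Appendix B. By (a), the exponent $1/4$ cannot be lowered. By (b), conclusion (2.4) cannot be replaced by $\delta_n\to0$ under the assumptions of Theorem 1.

These failures are due to irrevocability alone. The parameter is consistently estimable, the teacher may compute without limit, and labelling with hindsight gives distance zero.

## II.6. Summary

Under (A1) and (A2), any polynomial estimation rate faster than $n^{-1/4}$ solves Problem E at almost all sample sizes. No slower polynomial rate guarantees this.

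## Appendix A. Proof of Theorem 1

Constants $C$ depend only on $\kappa$ and $B$. We identify a record with a uniformly random ordering of its members.

**Lemma 1.** *Let $R=(P+(r-1)Q)/r$. The record of one draw from $P$ and $r-1$ draws from $Q$, all independent, is within $4\chi^2(P\|R)/r$ of the record of $r$ independent draws from $R$.*

*Proof.* Assume $r\ge2$. Put $u=dP/dR-1$ and $v=E_Ru^2$, and let $u_i$ be the value of $u$ at the $i$th point. The density of the first record relative to the second is

$$\frac1r\sum_i(1+u_i)\prod_{j\ne i}\Big(1-\frac{u_j}{r-1}\Big)=\sum_{A\subset\{1,\dots,r\}}(1-|A|)\Big(\frac{-1}{r-1}\Big)^{|A|}\prod_{j\in A}u_j.$$

The products are orthogonal. With $y=4v/r$, the $\chi^2$ divergence is therefore at most $\sum_{s\ge2}(s-1)^2y^s/s!\le y^2e^y$. For $y\le1$ the distance is at most $ye^{y/2}/2\le y$. For $y>1$ the claim is trivial. ∎

**Lemma 2.** *Suppose that, given the past, $(z_k,\ell_k)$ has density $fg_k$ for $k\le n$. Here $f$ is fixed and the rule $g_k\ge\kappa/2$ is determined by the past. Suppose that $\sum_{k\le n}g_k=ng$ surely, for a fixed rule $g$. Let $\bar g_k$ be the average of $g_k,\dots,g_n$. Then the record is within*

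$$\frac8\kappa\sum_{k\le n}\frac{E\|g_k-\bar g_k\|^2}{n-k+1}\tag{A-1}$$

*of the record of $n$ independent draws from $fg$.*

*Proof.* Since the total is fixed, both $\bar g_k$ and $\bar g_{k+1}$ are known before the $k$th pair is drawn. Let $Q_k$ be the law of the record formed by the first $k$ pairs and $n-k$ independent draws from $f\bar g_{k+1}$. We must compare $Q_n$ with $Q_0$.

Condition on the past before step $k$ and apply Lemma 1 with $r=n-k+1$. Since $\chi^2(fg_k\|f\bar g_k)\le(2/\kappa)\|g_k-\bar g_k\|^2$, the distance from $Q_k$ to $Q_{k-1}$ is at most the $k$th term of (A-1). ∎

**Lemma 3.** *Assume (A2). Let $x\sim\Pi$, and let $G_x\ge\kappa/2$ and $G_x'$ be rules. Draw $r\ge1$ pairs independently from $f_xG_x$, and add one pair labelled by $G_x'$. Draw its observation either from $f_x$, or from the predictive density given the other $r$ observations. The two joint laws of $x$ and the record are within*

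$$C\Big(\frac{I_r}{r+1}+I_{r-1}-I_r\Big)^{1/2}.$$

*Proof.* Take as reference the law under which all $r+1$ pairs come from $f_xG_x$. Put

$$\gamma_i=\frac{G_x'(\ell_i\mid z_i)}{G_x(\ell_i\mid z_i)},\qquad \rho_i=\frac{f(z_i\mid z_j,\ j\ne i)}{f_x(z_i)}.$$

The two densities differ by $X=(r+1)^{-1}\sum_i\gamma_i(\rho_i-1)$. Given $x$ and the observations, the $\gamma_i$ are independent, have mean one, and are at most $2/\kappa$. Also $E\rho_i=1$. Hence

$$EX^2\le\frac{2}{\kappa}\,\frac{E(\rho_1-1)^2}{r+1}+\frac r{r+1}(E\rho_1\rho_2-1).$$

When a density ratio lies in $[1/B,B]$, the $\chi^2$ divergence is at most $C$ times the Kullback–Leibler divergence in either direction. Thus $E(\rho_1-1)^2\le CI_r$.

Let $q$ denote predictive densities given $z_3,\dots,z_{r+1}$. The factors $f_x$ cancel in the cross term:

$$E[\rho_1\rho_2\mid x,z_3,\dots,z_{r+1}]=\iint\frac{q(z_1,z_2)^2}{q(z_1)q(z_2)}\,dz_1dz_2.$$

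This is one plus the $\chi^2$ divergence of $q(z_1,z_2)$ from the product of its marginals. Their ratio lies in $[1/B,B]$, so $E\rho_1\rho_2-1\le C(I_{r-1}-I_r)$. The distance is $E|X|/2$, and the lemma follows. ∎

**Proof of the theorem.** Fix a large block $(N,2N]$ and put $\eta=Ns_N/a$. Monotonicity of $\sigma_k$ gives $E\Lambda(x)\le2Ns_N$. The same bound holds for each draw made in the block, because the draw and $x$ have the same joint law with $z_1,\dots,z_N$.

All but a fraction $c/N+2a/c=o(1)$ of the block lies in middle phases. Fix $n$ in the middle phase of the cycle starting at $t$, and let $y$ be that cycle's draw.

Given the teacher's history up to time $t$, the variables $y$ and $x$ have the same law. Given that history and $y$, later observations follow the predictive densities. Therefore $L_n$ has the same law in the following experiment, which we use from now on.

- Draw $y\sim\Pi$, and draw $z_1,\dots,z_t$ independently from $f_y$.
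- Run the teacher, letting $y$ serve as its draw at time $t$.
- Draw each later observation from the predictive density given all earlier ones.

Let $\mathcal F$ be the teacher's history at time $N$. We transform the record in three steps.

*Step 1: the pairs $N+1,\dots,t$.* Given $(y,\mathcal F)$, Lemma 2 applies to these pairs with $f=f_y$ and $g=b$. The rule is constant on the last $a$ steps, so those terms of (A-1) vanish.

For an earlier $k$, let $y'$ be the draw of its cycle. Put $u=\Lambda(y')/a$ if $y'$ is admissible, and $u=0$ if the baseline is being used. Then $u\le1$ and $Eu\le2\eta$. From (2.2),

$$\|g_k-b\|\le u,\qquad\Big\|\sum_{N<i<k}(g_i-b)\Big\|\le au.$$

Since $t-k+1>a$, these give $\|g_k-\bar g_k\|\le2u$. The pairs may therefore be replaced by independent draws from $f_yb$ at a cost $C\eta\log(N/a)$. This is $o(1)$ by (2.1), since eventually $N/a\le1/s_N$.

The later pairs depend on the replaced ones only through their record. The same bound thus holds for the whole experiment.

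*Step 2: the pairs $t+1,\dots,n$.* For $t\le k\le n$, let $G_k$ be the average of $g_{N+1},\dots,g_k$. We have $G_t=b$, and the rules after time $t$ are functions of $(y,\mathcal F)$. So each $G_k$ is also such a function.

Let $P_k$ be the joint law of $y$, $\mathcal F$ and a record of $k-N$ independent draws from $f_yG_k$. Starting from $P_k$, add the next pair as the experiment does. Apply Lemma 3 with prior $\Pi(\cdot\mid z_1,\dots,z_N)$ and average by Jensen's inequality. Then apply Lemma 1. The resulting law is within $Ce_k$ of $P_{k+1}$, where

$$e_k=\sqrt{\frac{I_k}{k-N+1}}+\sqrt{I_{k-1}-I_k}+\frac1{k-N+1}.$$

Adding a pair is a Markov transition and cannot increase distances. We therefore reach $P_n$ at a cost $C\sum_{t\le k<n}e_k$. By Cauchy–Schwarz and telescoping,

$$\sum_{N+c\le k<2N}e_k\le3\sqrt{NI_N}+\log(N/c).$$

Each $e_k$ is charged to at most $c$ values of $n$. The average cost over the block is at most $C(c/N)\{\sqrt{D_N}+\log(N/c)\}=o(1)$.

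*Step 3: the first $N$ pairs.* The record now consists of these pairs and $n-N$ independent draws from $f_yG_n$. If $y$ is admissible, all the rules sum to $ng_y$ by (2.3). Admissibility fails with probability at most $C\eta$.

Put $W=\sum_{k\le N}\|g_k-g_y\|$. A cycle in an earlier block, with parameters $a_M,c_M$, contributes at most $3a_M$ to $\sum\|g_k-b_k\|$. Summing over the earlier blocks $(M,2M]$ that contain cycles,

$$EW\le2Ns_N+3\sum_{M<N}Ma_M/c_M=o(N).$$

We modify the experiment so that the rules sum to $ng_y$ surely. From the first $k\le N$ for which $\sum_{i\le k}\|g_i-g_y\|>\kappa(n-N)/2$, use $g_y$ until time $N$. After time $N$, use the constant rule that makes the total $ng_y$. This rule is at least $\kappa/2$. The modification changes nothing if $y$ is admissible and $W\le\kappa(n-N)/2$.

Let $\omega=\min\{1,W/(n-N)\}$. The modified rules satisfy

$$\sum_{k\le N}\|g_k-g_y\|\le(n-N)\omega,\qquad\|\bar g_k-g_y\|\le\frac{(n-N)\omega}{n-k+1}\quad(k\le N).$$

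Apply Lemma 2 given $y$. The terms with $k>N$ vanish, and the others total at most $CE\omega$. The whole cost of this step is at most $C\eta+C\min\{1,EW/(n-N)\}$. Its average over the block is $o(1)$.

We have reached $n$ independent draws from $f_yg_y$ with $y\sim\Pi$, which is the law of $Y_n$. Thus $\sum_{N<n\le2N}\delta_n=o(N)$. Summing over blocks proves (2.4). ∎

## Appendix B. Proof of Theorem 2

The prior will hide many code words in the density. Each word is unknown for a long time and is then learned abruptly. A teacher fails if some word is learned too late for the labels to be brought into agreement with it.

**The prior.** Put $\vartheta=\beta/(2\beta+d)$. Choose positive $\alpha_1,\alpha_2$ with $\alpha_1>\vartheta$ and $\alpha_1+\alpha_2<1-2\vartheta$. Require also

$$\alpha_2>\vartheta\ \text{ in case (a)},\qquad\alpha_2+\alpha_1/2>\vartheta\ \text{ in case (b)}.$$

This is possible because $\vartheta<1/4$ in case (a) and $\vartheta<2/7$ in case (b).

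Fix a smooth $\varphi$, supported inside the unit cube and odd under reflection in one midplane. Assume $|\varphi|\le1$ and $w=\int\varphi^2>0$. For each large $N=2^j$ put

$$\mu=\gamma N^{-\vartheta},\qquad K=\lfloor N^{\alpha_1}\rfloor,\qquad S=\lfloor N^{\alpha_2}\rfloor,\qquad m=\lfloor w\mu N/20\rfloor.$$

At this scale take $S$ *regions*, each a union of $K$ equal cubes. Region $r$ has volume $\nu_r=K/(N\mu^2v_r)$, where $v_r\in[1/A,A]$. The constants $A,\gamma$ and the numbers $v_r$ are chosen below. The total volume is at most a negative power of $N$. For large $j$ the cubes thus fit in a slab of width $j^{-2}$, and all the cubes of all large scales can be made disjoint.

By the Gilbert–Varshamov bound, $\{\pm1\}^K$ has a subgroup of $M\ge e^{K/32}$ words with pairwise inner products at most $K/4$. Let $\psi_{r,i}$ consist of rescaled copies of $\varphi$ on the cubes of region $r$, signed according to word $i$. Under the uniform probability on the region,

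$$\int\psi_{r,i}=0,\qquad\langle\psi_{r,i},\psi_{r,i}\rangle=w,\qquad\langle\psi_{r,i},\psi_{r,i'}\rangle\le w/4\quad(i\ne i').$$

Choose a word $i_r$ uniformly and independently for every region at every scale. Set $x=1+\sum(\mu/p)\psi_{r,i_r}$. A cube of side $h$ has $\mu h^{-\beta}\le A^{\beta/d}\gamma^{1+2\beta/d}$, and the supports are disjoint. Hence $x\in\mathcal X_\beta$ if $\gamma$ is small enough, given $A$ and $p$.

The probability of a region does not depend on $x$. Within region $r$ the observations are independent, with relative density $1+\mu\psi_{r,i_r}$. These sequences are independent across regions, and the posterior factorizes.

**The learning of one word.** After $t$ observations in a region, let $O_t$ be the posterior odds against its true word. Let $T$ be the first $t$ with $O_t\le N$. The law of $(O_t)$ does not depend on the volume of the region. Nor does it depend on the true word, because the words form a group and reflections of cubes change signs.

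Write $\psi$ for the true word's function. The ratio $O_{t+1}/O_t$ is $(1+\mu\bar\psi)/(1+\mu\psi)$ at the new observation, where $\bar\psi$ is a convex combination of the other functions. Since $\langle\psi-\bar\psi,\psi\rangle\ge3w/4$, we have $\|\psi-\bar\psi\|_2^2\ge9w/16$. The Hellinger affinity of the two densities is thus at most $1-c_1\mu^2$, where $c_1=w/32$. Given the true word and the past,

$$E\,O_{t+1}^{1/2}\le e^{-c_1\mu^2}O_t^{1/2}.\tag{B-1}$$

The maximal inequality for supermartingales gives, for $\tau\ge0$ and $y>0$,

$$P(O_t\ge y\text{ for some }t\ge T+\tau)\le(N/y)^{1/2}e^{-c_1\mu^2\tau}.\tag{B-2}$$

Since $O_0\le2^K$, (B-1) shows that $T\le\lceil K/(c_1\mu^2)\rceil$ with probability tending to one.

For a lower bound, Jensen's inequality gives $\log O_t\ge\log(M-1)+\xi_1+\dots+\xi_t$. Here $\xi_l$ is the log likelihood ratio of the $l$th observation, averaged over the false words. Given the true word these variables are independent, with $|\xi_l|\le3\mu$ and $E\xi_l\ge-5\mu^2$. By Kolmogorov's inequality, with probability tending to one, $\log O_t>K/100>\log N$ for all $t\le K/(1000\mu^2)$.

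So there is a constant $C_0$, depending only on $w$, such that

$$P(1/C_0\le T\mu^2/K\le C_0)\to1.\tag{B-3}$$

Set $A=2C_0$ and $p_0=w^2/(80A)$.

**A critical region.** For $n\in(N,2N]$, call region $r$ *critical* if

$$n-3m/4\le T_r/\nu_r\le n-m/2.$$

These events are independent. A critical region therefore exists with probability tending to one, provided that the expected number of them tends to infinity.

In case (a), let the $v_r$ be equally spaced in $[1/A,A]$. We have $T_r/\nu_r=Nv_r(T_r\mu^2/K)$. For each value of $T$ allowed by (B-3), the values of $v$ that make a region critical form a subinterval of $[1/A,A]$. Its length is at least a constant times $\mu$. The $T_r$ have a common law, so the expected number of critical regions is at least a constant times $\mu S$. This tends to infinity, uniformly in $n\in(N,2N]$.

In case (b), let $t_0$ be an integer median of $T$. Changing one observation changes $\log O_t$ by at most $6\mu$. By McDiarmid's inequality and (B-3), $\log O_{t_0-1}$ is within $\sqrt K\log N$ of its mean with probability tending to one. It is positive with probability at least $1/2$. Hence it exceeds $-2\sqrt K\log N$ with probability tending to one.

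Now (B-2), with $\tau=2\sqrt K\log N/(c_1\mu^2)$, gives

$$P(t_0-1-\tau\le T\le t_0)\ge1/2-o(1).$$

Give all regions the volume $\nu=2t_0/(3N)$, which (B-3) permits. Then $T/\nu$ lies within $O(N\log N/\sqrt K)$ of $3N/2$ with probability at least $1/3$. By the pigeonhole principle there is $n_j\in(N,2N]$ at which each region is critical with probability at least a constant times $\min(1,\mu\sqrt K/\log N)$. Multiplied by $S$, this tends to infinity.

Fix any $n\in(N,2N]$ in case (a), and $n=n_j$ in case (b). Let $t_r(k)$ count the observations in region $r$ up to time $k$. By Bernstein's inequality, with probability tending to one,

$$|t_r(k)-k\nu_r|\le m\nu_r/8\quad\text{for all }r\text{ and }k\in\{n-m,n\}.\tag{B-4}$$

A critical region then has $t_r(n-m)<T_r$ and $t_r(n)\ge T_r+m\nu_r/4$. The quantity $\mu^2m\nu_r$ is of order $\mu K$, a positive power of $N$. Apply (B-2) with $y=1/N$ to every region. With probability tending to one, the following holds.

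> (∗) Some true word has posterior probability below $1/N$ at time $n-m$, and at least $1-1/N$ at time $n$.

**The test.** For a record of size $n$, let $R_{r,i}$ be the sum of $\psi_{r,i}(z)$ over the pairs with label $1$. Put $u_r=n\nu_r\mu w$. The record *passes* if every region at this scale has a word $\iota_r$ such that

1. $R_{r,\iota_r}\ge3u_r/4$, and $R_{r,i}\le u_r/2$ for all $i\ne\iota_r$;
2. no other word has posterior probability at least $1-1/N$ given the $n$ observations.

Consider the true record, given $x$. The mean of $R_{r,i}$ is $u_r$ for $i=i_r$, and at most $u_r/4$ otherwise. Its variance is at most $2pn\nu_r$. For large $N$, Bernstein's inequality bounds the probability of a deviation $u_r/4$ by

$$2\exp\{-n\nu_r\mu^2w^2/(80p)\}\le2e^{-K}.$$

There are at most $S2^K$ such sums, so condition 1 holds with $\iota_r=i_r$ with probability tending to one. In each region, a false word has posterior probability at least $1-1/N$ with probability at most $1/N$. Since $S/N\to0$, the true record passes with probability tending to one.

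Now consider any labelled record. On (B-4), the last $m$ pairs change each $R_{r,i}$ by at most $2m\nu_r\le u_r/10$. If the record passes, $\iota_r$ must therefore be the word $\hat\imath_r$ with the largest sum at time $n-m$. If (∗) also holds, condition 2 forces $\hat\imath_r=i_r$ in some region where this word had posterior probability below $1/N$ at time $n-m$.

But $\hat\imath_r$ depends only on the first $n-m$ observations and private randomness. Conditioning on these shows that this event has probability at most $1/N$ for each $r$. The labelled record thus passes with probability at most $S/N+o(1)$, uniformly over teachers. ∎

### Reference for Chapter II

14. E. Giné and R. Nickl, *Mathematical Foundations of Infinite-Dimensional Statistical Models*, Cambridge University Press, 2016, Chapter 5.

# CHAPTER III

# A SIMPLE TEACHER FOR REGULAR PARAMETRIC PROBLEMS

The compensating teacher samples the unsupervised posterior, which may be expensive. In regular problems no such sampling is needed. The random order of the observations supplies the right amount of parameter uncertainty.

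## III.1. Problem Formulation

Let $x$ range over an open subset of a Euclidean space, and let $\hat x_k$ be an estimate computed from $z_1,\dots,z_k$. We drop (A1)–(A3). Instead we assume the following for $\Pi$-almost every $x_0$, with the observations drawn from $f_{x_0}$.

**(A4)** There is a function $\xi(z)$, with mean zero and finite covariance $V$, such that almost surely

$$\hat x_k=x_0+\frac1k\sum_{i\le k}\xi(z_i)+o(k^{-1/2}).$$

Moreover, the posterior law of $\sqrt n(x-x_0)-n^{-1/2}\sum_{i\le n}\xi(z_i)$ converges weakly, in probability, to $N(0,V)$.

**(A5)** The rule $g_{x_0}$ is positive. There are functions $\zeta(z,h)$ and $t(z)\ge1$, with $|\zeta|\le t$ and $Et^4<\infty$, and a radius $r_0\in(0,1]$, such that

$$\left|\frac{g_{x_0+e}(h\mid z)}{g_{x_0}(h\mid z)}-1-e^\top\zeta(z,h)\right|\le t(z)|e|^2\qquad(|e|\le r_0).$$

Assumption (A4) says that the estimate is efficient and that the Bernstein–von Mises theorem holds [15]. Ordinarily $V$ is the inverse Fisher information of $f_x$.

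## III.2. The Plug-in Teacher

**Theorem 3.** *Assume (A4) and (A5). Draw each $\ell_k$ from $g_{\hat x_k}(\cdot\mid z_k)$, independently given the observations. Then $\delta_n\to0$.*

The proof, in Appendix C, shows that the record behaves as if all labels had been drawn at $\bar x_n=n^{-1}\sum_{k\le n}\hat x_k$. By (A4),

$$\bar x_n=x_0+\frac1n\sum_{i\le n}c_i\xi(z_i)+o(n^{-1/2}),\qquad c_i=\sum_{k=i}^n\frac1k.\tag{3.1}$$

The weights satisfy $\sum c_i=n$ and $\sum c_i^2=2n-c_1$. So $\bar x_n$ has twice the asymptotic covariance of $\hat x_n$. The excess, $V/n$, is exactly the covariance that a posterior draw must have.

The loss of efficiency from imputing with running estimates is noted in [16]. The weights $c_i$ are the expected order statistics of an exponential sample. In random order they therefore act like those of the Bayesian bootstrap [17, 18]. Theorem 3 carries this agreement from one estimate to the law of the entire record.

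## III.3. Example

Consider Example C-1 of [1]. Here $z=Hx+v$, where $H$ is Bernoulli with known mean $p\in(0,1)$ and $v$ is centred normal with known variance. The prior is normal.

The Fisher information $J(x)$ of $f_x$ is smooth and positive. Put $\tilde x_0=0$ and $\tilde x_k=(z_1+\dots+z_k)/(pk)$. Use the on-line one-step estimate (compare [19])

$$\hat x_k=\frac1k\sum_{i\le k}\Big[y+J(y)^{-1}\partial_y\log f_y(z_i)\Big]_{y=\tilde x_{i-1}}.$$

Let $\xi$ be $J(x_0)^{-1}$ times the score at $x_0$. The $i$th bracket minus $x_0+\xi(z_i)$ has conditional mean and variance $O(|\tilde x_{i-1}-x_0|^2)$. Almost surely this is $O(i^{-1}\log\log i)$. Martingale convergence and Kronecker's lemma give the first part of (A4).

The second part is Theorem 10.1 of [15]. Its hypotheses hold: the model is differentiable in quadratic mean with positive information, the prior density is positive and continuous, and the sample mean supplies uniformly consistent tests. Finally, $g_x(1\mid z)$ is logistic in $z$, so (A5) holds with $t(z)=Ce^{C|z|}$.

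## III.4. Summary

Under (A4) and (A5), labelling from a running estimate solves Problem E. In the first example of [1], the teacher needs to store only a counter and two sums.

## Appendix C. Proof of Theorem 3

Fix $x_0$ and draw $z_1,\dots,z_n$ from $f_{x_0}$. Let $z_i$ arrive at time $\pi(i)$, where $\pi$ is an independent uniform permutation. Compute $e_k=\hat x_k-x_0$ in this order, and put $\bar e=n^{-1}\sum e_k$. Given $z_1,\dots,z_n$, consider three laws of their labels.

- $Q_1$ is the teacher's law, averaged over $\pi$.
- $Q_2$ draws all labels at $x_0+\bar e$, averaged over $\pi$. It is defined arbitrarily when $|\bar e|>r_0$.
- $Q_3$ is the posterior law of the classes.

By dominated convergence over $x_0$, it suffices to show that $E\,\mathrm{TV}(Q_1,Q_3)\to0$.

Take densities relative to $Q_0=\prod g_{x_0}(\cdot\mid z_i)$. Two product laws, whose parameter errors at $z_i$ are $u_i$ and $u_i'$, have inner product $\prod_i(1+\langle u_i,u_i'\rangle_{z_i})$ in $L^2(Q_0)$. Here

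$$\langle u,u'\rangle_z=\sum_hg_{x_0}\Big(\frac{g_{x_0+u}}{g_{x_0}}-1\Big)\Big(\frac{g_{x_0+u'}}{g_{x_0}}-1\Big).$$

Put $F(z)=\sum_hg_{x_0}\zeta\zeta^\top$ and $F=EF(z)$. For $|u|,|u'|\le r_0$, (A5) gives

$$\langle u,u'\rangle_z=u^\top F(z)u'+O\big(t(z)^2|u||u'|(|u|+|u'|)\big).\tag{C-1}$$

**Comparison of $Q_1$ and $Q_2$.** Let $\Omega$ be the event on which

- $|e_k|\le Ln^{0.1}k^{-0.6}$ for all $k\le n$;
- $|e_k|\le r_0$ for all $k>k_0$;
- $\min_hg_{x_0}(h\mid z)\ge1/L$ for each of the first $k_0$ arrivals.

By (A4) and the Hájek–Rényi inequality, $P(\Omega^c)$ can be made arbitrarily small, uniformly in $n$, by choosing $k_0$ and then $L$. Fix them.

On $\Omega$ we have $\bar e=O(n^{-1/2})$. For large $n$, the rule $g$ applied to the $k$th arrival under either law then satisfies

$$|g/g_{x_0}-1|\le t(z)\epsilon_k,\qquad\epsilon_k=C\min(1,n^{0.1}k^{-0.6}).$$

The averages over $k\le n$ of $\epsilon_k$ and of $\epsilon_k^2$ are both $O(n^{-1/2})$.

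Let $S_1(\pi),S_2(\pi)$ be the two product densities multiplied by $1_\Omega$. Let $\pi'$ be a second independent permutation, and put $X_{ab}=\langle S_a(\pi),S_b(\pi')\rangle$. Then

$$E\|E_\pi(S_1-S_2)\|_{L^2(Q_0)}^2=E(X_{11}-2X_{12}+X_{22}).\tag{C-2}$$

A uniform permutation is negatively associated [20]. Thus $E\prod\phi_i(\pi(i))\le\prod E\phi_i(\pi(i))$ for nonnegative nonincreasing $\phi_i$. Apply this to $\pi$, then to $\pi'$, and then average over the observations:

$$EX_{ab}^2\le E\prod_i\big(1+t(z_i)^2\epsilon_{\pi(i)}\epsilon_{\pi'(i)}\big)^2\le(1+CEt^4/n)^n.$$

The $X_{ab}$ are therefore uniformly integrable. We claim that each satisfies

$$X_{ab}=1_\Omega1_{\Omega'}\exp(n\,\bar e^\top F\bar e')+o_P(1).\tag{C-3}$$

Fix a small $\rho>0$. For the indices with $\min(\pi(i),\pi'(i))\le\rho n$, the sum of $t(z_i)^2\epsilon_{\pi(i)}\epsilon_{\pi'(i)}$ has mean $O(\rho^{0.4})$. On $\Omega$, deleting the terms $k\le\rho n$ changes $\sqrt n\,\bar e$ by $O(\rho^{0.4})$.

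For the other indices all errors are $O(n^{-1/2})$. By (C-1), the logarithm of their product is $\sum u_i^\top F(z_i)u_i'+o_P(1)$. Divide $(\rho n,n]$ into a fixed large number of equal intervals. By (A4) and Donsker's theorem, with high probability $\sqrt n\,e_k$ and $\sqrt n\,e_k'$ oscillate arbitrarily little on each. Since the permutations are independent of each other and of the observations, any two intervals $U,U'$ satisfy

$$\frac1n\sum_{i:\ \pi(i)\in U,\ \pi'(i)\in U'}F(z_i)=\frac{|U||U'|}{n^2}F+o_P(1).$$

Sum over $U,U'$, refine the intervals, and let $\rho\to0$. This proves (C-3). Hence (C-2) tends to zero, and $E\,\mathrm{TV}(Q_1,Q_2)\le P(\Omega^c)+o(1)$.

**Comparison of $Q_2$ and $Q_3$.** Both are mixtures of the laws $P_v=\prod g_{x_0+v/\sqrt n}(\cdot\mid z_i)$. By (3.1), the mixing variable of $Q_2$ is

$$n^{-1/2}\sum_i\xi(z_i)+n^{-1/2}\sum_i(c_{\pi(i)}-1)\xi(z_i)+o_P(1).\tag{C-4}$$

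The weights $c_i-1$ have mean zero, mean square tending to one, and maximum $O(\log n)$. The average of $(c_{\pi(i)}-1)(c_{\pi'(i)}-1)$ has mean zero and variance $O(1/n)$.

Apply Lindeberg's theorem given $\pi$ and $\pi'$. The second terms of (C-4) for the two permutations converge jointly to independent $N(0,V)$ variables. It follows that the law of this term given the observations converges weakly, in probability, to $N(0,V)$. This is Hoeffding's device [21].

By (A4), the mixing laws of $Q_2$ and $Q_3$ are thus tight, and their Prokhorov distance tends to zero in probability. We can couple their mixing variables $v,v'$ so that $v-v'\to0$ in probability. By (C-1), uniformly on bounded sets,

$$\|P_v-P_{v'}\|_{L^2(Q_0)}^2=e^{v^\top Fv}-2e^{v^\top Fv'}+e^{v'^\top Fv'}+o_P(1).$$

Therefore $E\,\mathrm{TV}(Q_2,Q_3)\to0$. ∎

### References for Chapter III

15. A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.
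16. K. Chasalow, S. Wu and S. Murphy, "Missing data multiple imputation for tabular Q-learning in online RL," arXiv:2510.10709.
17. D. B. Rubin, "The Bayesian bootstrap," Ann. Statist. 9, 1981.
18. J. Præstgaard and J. A. Wellner, "Exchangeably weighted bootstraps of the general empirical process," Ann. Probab. 21, 1993.
19. M. J. van der Laan and S. D. Lendle, "Online targeted learning," U.C. Berkeley Division of Biostatistics working paper, 2014.
20. K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," Ann. Statist. 11, 1983.
21. W. Hoeffding, "The large-sample power of tests based on permutations of observations," Ann. Math. Statist. 23, 1952.

# CHAPTER IV

# CONCLUDING REMARKS AND OPEN PROBLEMS

Irrevocable labels can reproduce the Bayes solution once their order is ignored. Under the boundedness assumptions of Chapter II, this is possible at almost all sample sizes whenever estimation is polynomially faster than $n^{-1/4}$. Below that rate there are priors under which some feature of the model has nearly always been learned too recently for the labels to reflect it. Under the regularity assumptions of Chapter III, a running efficient estimate suffices.

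## IV.1. Questions for Further Work

1. **Every sample size.** Theorem 2(b) shows that smoothness below $2d/3$ does not guarantee $\delta_n\to0$ along all $n$ in Example E-2. We have not determined what smoothness does.
2. **Boundary cases.** The case $\beta=d/2$ is open. Theorem 2 is proved only for small $p$.
3. **Computation.** Can the conclusion of Corollary 2 be reached, for natural priors, without sampling the unsupervised posterior?
4. **Several imputations.** Our theorems concern one labelled record. Multiple imputation would require several records that are also nearly independent given the unordered observations.
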